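# The continuity of a parametric projection by completing a square, and an iterative process for linear variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K$ be an upper and lower semicontinuous point-to-set mapping on $R^n$ with nonempty closed convex values. For a symmetric positive definite matrix $G$, let $F(x,y,G)$ be the point of $K(x)$ nearest to $y$ in the norm defined by $G$. Zhu proved in 1988 that $F$ is jointly continuous. We derive this theorem from one inequality, obtained by completing a square. The proof needs no bound on the projections, no subsequences and no earlier continuity theorem. We also give a short proof of Zhu's theorem on the accumulation points of an iterative process for symmetric linear variational inequalities, under the same positivity condition on the iteration matrices.

**Key words:** Projection; Point-to-set mapping; Linear variational inequality.

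## 1 Introduction

Write $GS$ for the set of symmetric positive definite $n\times n$ matrices, and put $\|a\|_G=(a^TGa)^{1/2}$ for $G\in GS$. Suppose that $K$ assigns a nonempty closed convex set $K(x)\subset R^n$ to each $x\in R^n$, and consider

$$F(x,y,G):=P^G_{K(x)}(y):=\operatorname*{argmin}_{v\in K(x)}\|v-y\|_G. \tag{1.1}$$

The main result of [Zhu.1988], Theorem 2.4 there, says that $F$ is continuous whenever $K$ is continuous in the sense of Berge. Its proof quotes the case of a fixed norm from [Chan.1982], compares the projections in two norms, and then shows that a sequence of distances is bounded.

The simplest earlier route known to us is the compactness argument of parametric optimisation, in the manner of [Ber.1963] and [Hog.1973]. After choosing comparison points in the moving sets, one bounds the projections and extracts a convergent subsequence. One shows that its limit is feasible and optimal, identifies it by uniqueness, and returns to the whole sequence. A recent version for a fixed Hilbert norm is [Fod.2026, Theorem 3.3].

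We keep the comparison points and replace the later steps by a single inequality. The idea is to hold fixed the normal vector $p$ at the limiting projection, and to expand the squared distance about the moving centre $y+G^{-1}p$. The change of $y$ and $G$ is absorbed by this centre. The unknown projection then enters the error bound only through its inner product with $p$, and upper semicontinuity controls that number directly.

The ingredients have precedents. For fixed $y$ and $G$, our inequality is essentially the error estimate of [Falk.1974]. Direct estimates for projections onto moving sets appear in [Dan.1974], [Pen.2005] and [Goz.2026, Lemma A.1]. The completed square is an instance of the duality gap estimates that go back to [Pra.1947]; see [Bar.2024]. Testing upper semicontinuity on half-spaces is the upper demicontinuity of [Fan.1969]. What we offer is their combination, which treats all three variables in one step and which we have not seen used for this theorem.

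Section 2 contains the proof. Section 3 treats the application made in [Zhu.1988], and shows that it can be obtained without the continuity theorem.

## 2 The continuity of F

The Euclidean norm and its operator norm are both written $\|\cdot\|$. The least eigenvalue of $G\in GS$ is $1/\|G^{-1}\|$, so

$$\|a\|^2\le\|G^{-1}\|\,\|a\|_G^2\qquad\forall a\in R^n. \tag{2.1}$$

As in [Ber.1963] and [Zhu.1988], $K$ is *continuous* at $x_0$ if every open set $N$ has the following two properties.

- If $N$ contains $K(x_0)$, it contains $K(x)$ for all $x$ near $x_0$ (upper semicontinuity).
- If $N$ meets $K(x_0)$, it meets $K(x)$ for all $x$ near $x_0$ (lower semicontinuity).

Beyond the fact that (1.1) is well defined, we use only the classical first order condition for a projection.

**Lemma 2.1** *Let $C$ be nonempty, closed and convex, let $G\in GS$, and let $w=P^G_C(y)$. Then $(v-w)^TG(w-y)\ge0$ for all $v\in C$.*

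**Proof** On $[0,1]$, the function $t\mapsto\frac12\|w+t(v-w)-y\|_G^2$ is least at $t=0$. Its derivative there is $(v-w)^TG(w-y)$. ∎

**Theorem 2.2** [Zhu.1988, Theorem 2.4] *Let $K$ have nonempty closed convex values and be continuous at $x_0$. Then $F$ is continuous at $(x_0,y_0,G_0)$ for every $y_0\in R^n$ and $G_0\in GS$.*

**Proof** Let $(x_k,y_k,G_k)\to(x_0,y_0,G_0)$ in $R^n\times R^n\times GS$. Write $\|\cdot\|_k$ for $\|\cdot\|_{G_k}$, and put

$$u_k:=F(x_k,y_k,G_k),\qquad w:=F(x_0,y_0,G_0),$$

$$p:=G_0(w-y_0),\qquad c_k:=y_k+G_k^{-1}p.$$

Since $G_k^{-1}\to G_0^{-1}$, we have $c_k\to w$.

By lower semicontinuity there are $z_k\in K(x_k)$ with $z_k\to w$. For each $\varepsilon>0$, the open set $\{v: p^T(w-v)<\varepsilon\}$ contains $K(x_0)$ by Lemma 2.1. By upper semicontinuity it contains $u_k$ for large $k$. Thus

$$\limsup\, p^T(w-u_k)\le0. \tag{2.2}$$

Because $G_k(c_k-y_k)=p$, every $v\in R^n$ satisfies

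$$\|v-y_k\|_k^2=\|v-c_k\|_k^2+2p^T(v-c_k)+\|c_k-y_k\|_k^2 .$$

Hence the inequality $\|u_k-y_k\|_k^2\le\|z_k-y_k\|_k^2$, which holds by the definition of $u_k$, reads

$$\|u_k-c_k\|_k^2\le\|z_k-c_k\|_k^2+2p^T(z_k-u_k). \tag{2.3}$$

Since $z_k\to w$, $c_k\to w$ and $G_k\to G_0$, the right side has upper limit at most $0$ by (2.2). Now (2.1) gives $u_k-c_k\to0$, and so $u_k\to w$. ∎

Unlike the compactness argument, this proof also yields an explicit estimate.

**Corollary 2.3** *Let $C_0$ and $C$ be nonempty closed convex sets at Hausdorff distance $h<\infty$, and let $G_0,G\in GS$. Put $w=P^{G_0}_{C_0}(y_0)$, $u=P^G_C(y)$ and $p=G_0(w-y_0)$. Then*

$$\|u-w\|_G\le 2\,\|y-y_0+(G^{-1}-G_0^{-1})p\|_G+\|G\|^{1/2}h+2(\|p\|h)^{1/2}.$$

**Proof** Choose $z\in C$ with $\|z-w\|\le h$ and $v\in C_0$ with $\|v-u\|\le h$. By Lemma 2.1,

$$p^T(z-u)=p^T(z-w)+p^T(w-v)+p^T(v-u)\le2\|p\|h.$$

With $c=y+G^{-1}p$, the computation leading to (2.3) gives $\|u-c\|_G\le\|z-c\|_G+2(\|p\|h)^{1/2}$. By the triangle inequality,

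$$\|u-w\|_G\le2\|c-w\|_G+\|z-w\|_G+2(\|p\|h)^{1/2}.$$

Finally, $c-w=y-y_0+(G^{-1}-G_0^{-1})p$ and $\|z-w\|_G\le\|G\|^{1/2}h$. ∎

**Remark** 1) The proof of Theorem 2.2 does not use finite dimension. It holds unchanged in a real Hilbert space, with $GS$ the set of bounded, self-adjoint, positive, invertible operators under the operator norm.

2) In $R^n$, the compactness argument also works if upper semicontinuity is weakened to closedness of the graph of $K$. Zhu's theorem does not require this variant, but our proof covers it at the price of one compactness step. Indeed, $\|u_k-y_k\|^2\le\|G_k^{-1}\|\,\|z_k-y_k\|_k^2$, so $\{u_k\}$ is bounded. Its accumulation points lie in $K(x_0)$, and Lemma 2.1 again gives (2.2).

## 3 The iterative process for linear variational inequalities

Let $C\subset R^n$ be nonempty, closed and convex, let $A\in R^{n\times n}$, and let $b\in R^n$.

**Problem LVIP$(A,b,C)$** Find $x^*\in C$ with $(v-x^*)^T(Ax^*-b)\ge0$ for all $v\in C$.

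The following process was introduced in [Zhu.1988]. It extends the method of [Man.1977] for $C=R^n_+$.

**Algorithm 3.1** Starting from $x_0\in C$, take $y_k$ and $x_{k+1}$ with

$$y_k=P_C^{D_k}\big[x_k-D_k^{-1}\big(Ax_k-b+E_k(x_{k+1}-x_k)\big)\big], \tag{3.1}$$

$$x_{k+1}=\lambda_ky_k+(1-\lambda_k)x_k. \tag{3.2}$$

Here $0<\lambda\le\lambda_k\le1$, and the sequences $\{D_k\}\subset GS$ and $\{E_k\}\subset R^{n\times n}$ are bounded.

The step is implicit when $E_k\neq0$, and the results below concern any sequence satisfying (3.1) and (3.2). Zhu also assumes $\lambda_k<1$ and $D_k\ge\alpha I$ for a fixed $\alpha>0$. Neither assumption is needed here.

**Theorem 3.2** [Zhu.1988, Theorem 3.1] *Suppose that $A$ is symmetric and that, for some $\gamma>0$,*

$$s^T\big(\lambda_k^{-1}D_k+E_k-\tfrac12A\big)s\ge\gamma\|s\|^2\qquad\forall k,\ \forall s\in R^n.$$

*If $\{x_k\}$ is generated by Algorithm 3.1, then all its accumulation points solve LVIP$(A,b,C)$.*

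**Proof** By convexity, every $x_k$ lies in $C$. Put

$$s_k:=x_{k+1}-x_k=\lambda_k(y_k-x_k),\qquad M_k:=\lambda_k^{-1}D_k+E_k.$$

Lemma 2.1, applied to (3.1), gives

$$(v-y_k)^T(Ax_k-b+M_ks_k)\ge0\qquad\forall v\in C. \tag{3.3}$$

The choice $v=x_k$ yields $s_k^T(Ax_k-b)\le-s_k^TM_ks_k$. For $g(x):=\frac12x^TAx-b^Tx$ it follows that

$$g(x_{k+1})-g(x_k)=s_k^T(Ax_k-b)+\tfrac12s_k^TAs_k\le-\gamma\|s_k\|^2. \tag{3.4}$$

Let $x_{k_i}\to\hat x$, so that $\hat x\in C$. The nonincreasing sequence $g(x_k)$ then converges to $g(\hat x)$, and (3.4) forces $s_k\to0$. Since $\{\lambda_k^{-1}\}$ and $\{M_k\}$ are bounded, $y_{k_i}\to\hat x$ and $M_ks_k\to0$. Taking the limit in (3.3) along $k_i$ gives $(v-\hat x)^T(A\hat x-b)\ge0$ for all $v\in C$. ∎

**Corollary 3.3** [Zhu.1988, Corollary 3.4] *Under the assumptions of Theorem 3.2, let $A$ also be positive definite. Then LVIP$(A,b,C)$ has exactly one solution, and $x_k$ converges to it.*

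**Proof** By (3.4), the sequence stays in the bounded set $\{x:g(x)\le g(x_0)\}$. It therefore has accumulation points, and they are solutions. If $x'$ and $x''$ are solutions, adding their two inequalities gives $(x'-x'')^TA(x'-x'')\le0$, so $x'=x''$. A bounded sequence with a single accumulation point converges. ∎

**Remark** The descent estimate (3.4) is that of [Man.1977] and [Zhu.1988]. The change is that we pass to the limit in the inequality (3.3), a standard device, instead of in the projection formula (3.1). This is why neither Theorem 2.2 nor convergent subsequences of $\{D_k\}$ and $\{E_k\}$ are required.
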